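\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Dq}{\Delta_{\rm q}}
\newcommand{\bD}{\overline{\Delta}}
\newcommand{\bPsi}{\overline{\Psi}}
\newcommand{\btau}{\overline{\tau}}

\begin{document}

\title{The optimal constant for decoding quantum information from two classical decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

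\begin{abstract}
Suppose that classical information sent through a finite-dimensional quantum channel in two orthonormal bases can be decoded with errors $\Delta_E$ and $\Delta_F$. Let $s$ be the second singular value of the matrix of squared overlaps between the bases, and assume $s<1$. We show that a decoder determined by the bases and the two decoding measurements alone has entanglement infidelity at most $(\Delta_E+\Delta_F)/(2-\sqrt{2+2s})$. For every $s<1$ and every even dimension, there are bases and channels for which no decoder does better. The bound has no additive complementarity term, unlike that of Nakata, Matsuura, and Koashi, and its constant is strictly smaller than the one recently obtained from the Petz map. For any finite weighted family of bases with a spectral gap, we also lower the constant of the Petz bound, by a factor that tends to two for many mutually unbiased bases. These decoders are solutions of a semidefinite program. For two bases, we also give a circuit that alternates the two measurements and has no error floor, at the cost of a logarithmic factor in the error bound.
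\end{abstract}

\maketitle

\section{Introduction}

A quantum code protects classical information in every basis of its logical space. Conversely, protecting two complementary bases is enough to protect quantum information, and a quantum decoder can be assembled from the two classical decoding measurements~\cite{K2007,R2010,R2016}. This reduction is useful because classical errors are easier to analyze and to measure than quantum ones. It is natural to ask which bases may be used, and how much accuracy the reduction loses.

Nakata, Matsuura, and Koashi~\cite{NMK} constructed such a decoder, the Classical-to-Quantum (C-to-Q) decoder, for an arbitrary pair of bases. Their error bound contains an additive term that remains positive, even with perfect classical decoding, unless the bases are mutually unbiased. They conjectured that the quantum information is nevertheless decodable whenever the bases share no proper subspace spanned by basis vectors. Utsumi \emph{et al.}~\cite{U2026} recently proved this with the Petz map. To first order, they bound the entanglement infidelity by $2\bD/(1-\lambda)$, where $\bD$ is the average classical error and $1-\lambda$ is the spectral gap of the bases. Their decoder is built from the noisy channel rather than from the measurements, and it carries the factor of two familiar from the Petz map~\cite{BK2002}. For a single logical qubit, tight linear bounds were found by Han \emph{et al.}~\cite{HLWZ2021} in the context of Bell-state verification. To our knowledge, the best dimension-independent constant was not known even for mutually unbiased bases (MUBs), for which the question of tightness was raised by Renes~\cite{R2016}.

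In this paper, we determine this constant for two equally weighted bases. We show that the infidelity $\bD/(1-\sqrt{\lambda})$ is always achievable, and that this bound is attained in every even dimension. Thus no logical dimension is worse than a qubit. For two MUBs, the constant is $2+\sqrt2$ instead of $4$. The decoder depends only on the bases and the measurements, so one decoder serves all channels. For general families of bases, we obtain a constant that is always below $2/(1-\lambda)$ and tends to $1$ as $\lambda\to0$. We also extend the C-to-Q circuit so that its additive term decays exponentially with the number of uses of the measurements.

Our proof does not go through the Petz map. We ask for an operator inequality between a decoder and the classical tests, as in Kaniewski's approach to self-testing~\cite{K2016}, and we study measurements for which this inequality is hardest to satisfy. The optimality conditions of this extremal problem give exact algebraic relations. We combine them with the spectral gap, applied to operators that are quadratic in the Kraus operators of the worst-case noise.

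Section~\ref{S:Pre} fixes the notation, and Sec.~\ref{S:Main} states the results. The bounds for the channel-independent decoder are proved in Sec.~\ref{S:Proofs}, and the circuit is analyzed in Sec.~\ref{S:Circuit}. Section~\ref{S:Con} lists open problems, and one technical lemma is proved in the Appendix.

\section{Preliminaries}\label{S:Pre}

\subsection{Notation}

All systems are finite dimensional, and all bases are orthonormal. The logical system $A$ and its reference $R$ have dimension $d\geq2$. Their maximally entangled state is $\ket{\Phi}=d^{-1/2}\sum_j\ket{j}^A\ket{j}^R$, and we write $\Phi=\ketbra{\Phi}{\Phi}$. For a basis $W=\{\ket{j_W}\}_j$, we set $e_{W,j}=\ketbra{j_W}{j_W}$ and denote the complex conjugate vector by $\ket{j_W^*}$.

We use the real Hilbert--Schmidt inner product $\ip{X}{Y}=\re\tr[X^\dagger Y]$ and its norm $\|X\|$. For a square matrix, $\re X=(X+X^\dagger)/2$. Inverses of positive semidefinite operators are taken on their supports, and identity factors are often omitted. An operator $K$ from $A$ to $C$ is identified with the vector $\ket{K}=\sqrt d\,K\ket{\Phi}$ on $CR$, so that $\tr_R\ketbra{K}{K'}=KK'^\dagger$.

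\subsection{Decoding errors}

Let $\cT^{A\to C}$ be the composition of an encoding channel and a noisy channel, and let $\Phi_\cT=\cT(\Phi)$, a state on $CR$. A decoding measurement for the basis $W$ is a POVM $M_W=\{M_{W,j}\}_{j=0}^{d-1}$ on $C$. Its classical decoding error is
\begin{equation}
\Delta_W=1-\frac1d\sum_j\tr[M_{W,j}\cT(e_{W,j})]=1-\tr[\Pi_W\Phi_\cT],
\qquad
\Pi_W:=\sum_jM_{W,j}^C\otimes\ketbra{j_W^*}{j_W^*}^R .
\end{equation}
For a finite family of bases with weights $q_W>0$ summing to one, we define
\begin{equation}
\bD=\sum_Wq_W\Delta_W=1-\tr[G\Phi_\cT],\qquad G:=\sum_Wq_W\Pi_W .
\end{equation}

For a decoder $\cD^{C\to A}$, the entanglement infidelity and the trace-distance error are
\begin{equation}
\delta(\cD|\cT)=1-\bra{\Phi}\cD(\Phi_\cT)\ket{\Phi},\qquad
\Dq(\cD|\cT)=\tfrac12\|\cD(\Phi_\cT)-\Phi\|_1 .
\end{equation}
The Fuchs--van de Graaf inequality gives $\Dq\leq\sqrt{\delta}$. We have $1-\delta=\tr[J_\cD\Phi_\cT]$ with $J_\cD=\cD^\dagger(\Phi)$. By Choi's theorem, the operators $J_\cD$ are exactly the operators $J\geq0$ on $CR$ with $d\tr_RJ=I^C$~\cite{Watrous}.

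\subsection{The spectral gap of a family of bases}

On operators on $A$, define the orthogonal projections
\begin{equation}
\cC_W(X)=\sum_je_{W,j}Xe_{W,j},\qquad \cC_0(X)=\frac{I^A}{d}\tr X .
\end{equation}
They satisfy $\cC_0\cC_W=\cC_W\cC_0=\cC_0$. Let $\lambda\in(0,1]$ be the largest eigenvalue of $\sum_Wq_W\cC_W$ on traceless operators. The gap $1-\lambda$ is the quantity $\nu(\Omega)$ of Ref.~\cite{U2026}. For $L$ equally weighted MUBs, the traceless parts of the ranges of the $\cC_W$ are orthogonal, so $\lambda=1/L$.

For two bases $E$ and $F$, let $s$ be the second largest singular value, counted with multiplicity, of the doubly stochastic matrix $T_{lj}=|\braket{l_F}{j_E}|^2$. It equals the operator norm of $(\cC_F-\cC_0)(\cC_E-\cC_0)$. Two nonzero projections satisfy $\|P+Q\|_\infty=1+\|PQ\|_\infty$. Hence, for equal weights,
\begin{equation}
\lambda=\frac{1+s}{2}\geq\frac12 .
\end{equation}
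We have $s=0$ exactly for MUBs. We have $s<1$ exactly when the bipartite graph of nonzero overlaps is connected, that is, when no nonzero proper subspace is spanned both by a subset of $E$ and by a subset of $F$.

\section{Main results}\label{S:Main}

\subsection{The optimal bound for two bases}

We first recall the two results to be improved. The C-to-Q decoder satisfies~\cite[Theorem~1]{NMK}
\begin{equation}
\Dq\leq\sqrt{\Delta_E(2-\Delta_E)}+\sqrt{\Delta_F}+\sqrt{\Xi_{EF}},\label{Eq:NMK}
\end{equation}
where $\Xi_{EF}$ measures how far the bases are from being unbiased. For a family of bases with $\lambda<1$, the Petz map of $\cT$ satisfies~\cite[Theorem~1]{U2026}
\begin{equation}
\delta\leq\frac{1-\sum_Wq_W(1-\Delta_W)^2}{1-\lambda}=\frac{2\bD-\sum_Wq_W\Delta_W^2}{1-\lambda}.\label{Eq:Petz}
\end{equation}
Our main result is the following.

\begin{theorem}[Decoding from two bases]\label{Thm:Two}
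Let $E$ and $F$ be bases with $s<1$, and let $M_E$ and $M_F$ be POVMs on $C$ with $d$ outcomes. There is a decoder $\cD$, depending only on $(E,F,M_E,M_F)$, such that every channel $\cT^{A\to C}$ satisfies
\begin{equation}
\Dq(\cD|\cT)^2\leq\delta(\cD|\cT)\leq\frac{\Delta_E+\Delta_F}{2-\sqrt{2+2s}}.\label{Eq:Two}
\end{equation}
\end{theorem}

With equal weights, the right-hand side is $\bD/(1-\sqrt\lambda)$. The bound on the infidelity cannot be improved, even by a decoder that knows the channel.

\begin{proposition}[Optimality]\label{Prop:Sharp}
For every $s\in[0,1)$, every even $d$, and every $p\in[0,1]$, there are bases with second singular value $s$, a channel $\cT$, and decoding measurements with $\Delta_E=\Delta_F$, such that
\begin{equation}
\min_\cD\delta(\cD|\cT)=\frac{\Delta_E+\Delta_F}{2-\sqrt{2+2s}}=\frac p2 .
\end{equation}
If $s=0$ and $d$ is a power of two, the bases can be the Pauli-$Z$ and Pauli-$X$ bases.
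\end{proposition}

Since $\bD/(1-\sqrt\lambda)=(1+\sqrt\lambda)\bD/(1-\lambda)$, Theorem~\ref{Thm:Two} is strictly stronger than Eq.~\eqref{Eq:Petz} with equal weights whenever $0<\max_W\Delta_W<1-\sqrt\lambda$. For equal nonzero errors, this is the whole range in which either bound is below one. A finer analysis of the Petz map could not give this improvement. For a qubit bit-flip channel with flip probability $\epsilon$ and the Pauli bases, $\bD=\epsilon/2$, while the Petz map has infidelity $2\epsilon(1-\epsilon)$. Its constant is therefore exactly $4$ as $\epsilon\to0$.

For two MUBs with both classical errors at most $\epsilon$, Eqs.~\eqref{Eq:NMK}, \eqref{Eq:Petz}, and \eqref{Eq:Two} bound $\Dq$ by
\begin{equation}
(1+\sqrt2)\sqrt\epsilon\approx2.41\sqrt\epsilon,\qquad 2\sqrt\epsilon,\qquad\sqrt{2+\sqrt2}\,\sqrt\epsilon\approx1.85\sqrt\epsilon,
\end{equation}
respectively. Equation~\eqref{Eq:NMK} can still be the smaller bound when the two errors are very unequal, or when $s$ is close to one although $\Xi_{EF}$ is small.

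We prove Theorem~\ref{Thm:Two} as the operator inequality $G\leq\sqrt\lambda\,I+(1-\sqrt\lambda)J_\cD$. It therefore applies to every state on $CR$, whatever its marginal on $R$, with the errors defined through $\Pi_W$ and $J_\cD$. In this form it is a one-sided device-independent test of a maximally entangled state, and it extends the two-basis qubit bound of Ref.~\cite{HLWZ2021} to all dimensions.

\subsection{General families of bases}

The same method applies to any number of bases and to unequal weights, with a slightly larger constant.

\begin{theorem}[Decoding from a family of bases]\label{Thm:Many}
Consider a finite weighted family of bases with $\lambda<1$, together with a decoding measurement for each basis. Let $\kappa\in(0,1)$ be the unique solution of
\begin{equation}
\frac{4\kappa^3}{(1+\kappa)^2}=\lambda .\label{Eq:kappa}
\end{equation}
There is a decoder $\cD$, depending only on the bases, the weights, and the measurements, such that every channel $\cT$ satisfies
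\begin{equation}
\delta(\cD|\cT)\leq\frac{\bD}{1-\kappa}.
\end{equation}
\end{theorem}

The constant $1/(1-\kappa)$ is always strictly below the constant $2/(1-\lambda)$ in Eq.~\eqref{Eq:Petz}, because
\begin{equation}
\lambda-(2\kappa-1)=\frac{(1-\kappa)^2(1+2\kappa)}{(1+\kappa)^2}>0 .
\end{equation}
So Theorem~\ref{Thm:Many} improves Eq.~\eqref{Eq:Petz} for every such family when the errors are small enough.

Decoding and then measuring in the basis $W$ has classical error at most $\delta$ (see also Ref.~\cite[Proposition~2]{U2026}). Moreover, Eq.~\eqref{Eq:kappa} gives $\kappa\leq\lambda^{1/3}$. We obtain the following.

\begin{corollary}
Take $L\geq2$ equally weighted MUBs and any channel. Let $\bD_{\rm opt}$ and $\delta_{\rm opt}$ be the errors of the best measurements and of the best decoder. Then
\begin{equation}
\bD_{\rm opt}\leq\delta_{\rm opt}\leq\frac{\bD_{\rm opt}}{1-L^{-1/3}} .
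\end{equation}
\end{corollary}

Thus the optimal classical and quantum errors agree up to a factor $1+o(1)$ as $L$ grows, whereas Eq.~\eqref{Eq:Petz} leaves a factor of two for small errors. This is an approximate counterpart, for optimal strategies, of the identity of Berta, Coles, and Wehner for pretty good strategies~\cite{BCW2014}.

\subsection{A decoding circuit without an error floor}\label{SS:Circuit}

The decoders above come from a semidefinite program on $CR$, and we do not claim that they can be implemented efficiently. We now describe a circuit that acts on the noisy system only through the two measurements.

We first make the measurements projective on a common space. Let $\iota$ append a $d$-dimensional ancilla in the state $\ket0$. Extend $\sum_j\sqrt{M_{W,j}}\otimes\ket j$ to a unitary $U_W$ on the enlarged system, and put $P_{W,j}=U_W^\dagger(I\otimes\ketbra jj)U_W$. Then
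\begin{equation}
M_{W,j}=\iota^\dagger P_{W,j}\,\iota .\label{Eq:Naimark}
\end{equation}

Fix $m\geq1$. For $\mathbf j=(j_1,\dots,j_{2m})$, define
\begin{equation}
P_{\mathbf j}=P_{F,j_{2m}}P_{E,j_{2m-1}}\cdots P_{F,j_2}P_{E,j_1},\qquad
e_{\mathbf j}=e_{F,j_{2m}}\cdots e_{E,j_1}=a(\mathbf j)\ketbra{(j_{2m})_F}{(j_1)_E},
\end{equation}
where $a(\mathbf j)$ is the product of the overlaps of consecutive basis vectors. For fixed endpoints $j_1=j$ and $j_{2m}=l$, write
\begin{equation}
\sum_{j_2,\dots,j_{2m-1}}a(\mathbf j)\ket{j_2\dots j_{2m-1}}=\sqrt{p_l(j)}\,\ket{\chi_{jl}},\qquad
p_l(j)=\bigl[T(T^{\rm t}T)^{m-1}\bigr]_{lj},
\end{equation}
with $\ket{\chi_{jl}}$ a unit vector (a phase if $m=1$). The decoder $\cD_m$ has three steps.
\begin{enumerate}
\item Apply $\iota$, and record the $2m$ alternating measurements coherently in a register $Q$. This is the isometry $U=\sum_{\mathbf j}P_{\mathbf j}\otimes\ket{\mathbf j}^Q$.
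\item Controlled on the first and last records $(j,l)$, apply a unitary to the other records that maps $\ket{\chi_{jl}}$ to $\ket{0\dots0}$. This step depends only on the bases.
\item Output the first record as $A$, identifying $\ket j$ with $\ket{j_E}$, and discard everything else.
\end{enumerate}
For $m=1$, this is the C-to-Q decoder of Ref.~\cite{NMK}, up to the treatment of the ancilla.

\begin{theorem}[Alternating decoder]\label{Thm:Circuit}
For any two bases, any decoding measurements, any channel $\cT$, and any $m\geq1$,
\begin{equation}
\Dq(\cD_m|\cT)\leq\sqrt{(4m-1)(\Delta_E+\Delta_F)}+\sqrt{d-1}\;s^{2m-1}.
\end{equation}
\end{theorem}

If $s<1$ and both errors are at most $\epsilon\in(0,1/2]$, the choice $m=\lceil\ln(d/\epsilon)/(1-s)\rceil$ gives $\Dq^2=O\bigl(\epsilon\ln(d/\epsilon)/(1-s)\bigr)$. This is within a logarithmic factor of Eq.~\eqref{Eq:Two}.

\section{Proofs of Theorems~\ref{Thm:Two} and~\ref{Thm:Many} and Proposition~\ref{Prop:Sharp}}\label{S:Proofs}

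\subsection{Construction of the decoder}

Fix $\kappa\in(0,1)$, and consider the semidefinite program
\begin{equation}
\beta_\kappa(M)=\min\bigl\{\beta:\ Z\geq0,\ \ Z\geq G-\kappa I,\ \ d\tr_RZ=\beta I^C\bigr\},\label{Eq:Primal}
\end{equation}
where $Z$ acts on $CR$. It resembles the program for optimal recovery~\cite{FSW2007,KRS2009}, but the channel does not appear in it. Given an optimal $(\beta,Z)$, we define the decoder by $J_\cD=Z/\beta$, and take any decoder if $\beta=0$. If
\begin{equation}
\beta_\kappa(M)\leq1-\kappa,\label{Eq:Goal}
\end{equation}
then $G\leq\kappa I+(1-\kappa)J_\cD$. Taking the expectation in $\Phi_\cT$ gives $\delta(\cD|\cT)\leq\bD/(1-\kappa)$. It therefore suffices to prove Eq.~\eqref{Eq:Goal}, with $\kappa=\sqrt\lambda$ for Theorem~\ref{Thm:Two} and with Eq.~\eqref{Eq:kappa} for Theorem~\ref{Thm:Many}.

The dual program is
\begin{equation}
\beta_\kappa(M)=\max\bigl\{\tr[\varrho(G-\kappa I)]:\ 0\leq\varrho\leq d\,\sigma^C\otimes I^R,\ \ \tr\sigma=1\bigr\}.\label{Eq:Dual}
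\end{equation}
Both programs are strictly feasible, so their values agree and are attained~\cite{Watrous}.

\subsection{An extremal configuration}

Below, $S$ is an auxiliary system. The maps $\cC_W$ and $\cC_0$ act on operators on $AS$ through the factor $A$.

\begin{lemma}\label{Lem:Ext}
Suppose that Eq.~\eqref{Eq:Goal} fails for some measurements. Then there are a number $\beta>1-\kappa$, systems $C$ and $S$, operators $\Psi$, $\Gamma$, and $\Psi_W$ from $AS$ to $C$, a state $\sigma$ on $C$, and an operator $\xi=I^A\otimes\xi^S\geq0$ with the following properties. Put
\begin{equation}
\omega=\Psi\Psi^\dagger,\quad\rho=\Psi^\dagger\Psi,\quad\rho_0=\cC_0(\rho),\quad
\sigma_W=\Psi_W\Psi^\dagger,\quad\tau_W=\Psi_W^\dagger\Psi_W .
\end{equation}
\begin{enumerate}
\item[(a)] $\bPsi:=\sum_Wq_W\Psi_W=\kappa\Psi+\beta\Gamma$.
\item[(b)] $\Gamma\Psi^\dagger=\sigma$, \ $\cC_0(\Psi^\dagger\Gamma)=\xi$, \ and $\Psi\xi=\sigma\Gamma$.
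\item[(c)] The range of $\Psi$ lies in the support of $\sigma$, and $\|\rho_0\|^2\leq\ip{\omega}{\sigma}$.
\item[(d)] $\sigma_W$ is Hermitian, $\tau_W=\cC_W(\Psi^\dagger\Psi_W)$, and $\|\tau_W\|^2=\|\sigma_W\|^2-\|\sigma_W-\Psi_W\Psi_W^\dagger\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dilate the measurements as in Eq.~\eqref{Eq:Naimark}. If $(\beta,Z)$ is feasible for the dilated measurements, then $(\beta,\iota^\dagger Z\iota)$ is feasible for the original ones. So Eq.~\eqref{Eq:Goal} also fails for projective measurements on the enlarged system, which we again call $C$.

Maximize $\tr[\varrho(G-\kappa I)]$ jointly over the feasible pairs $(\varrho,\sigma)$ of Eq.~\eqref{Eq:Dual} and over all families of projective measurements $\{P_{W,j}\}_j$ on $C$. The domain is compact, so a maximum $\beta>1-\kappa$ is attained. We fix a maximizer. Let $Z=\beta J$ solve Eq.~\eqref{Eq:Primal} for the maximizing measurements. Complementary slackness gives
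\begin{equation}
G\varrho=(\kappa I+\beta J)\varrho,\qquad \varrho J=d\,\sigma J .\label{Eq:Slack}
\end{equation}
Write $\varrho=\sum_a\ketbra{K_a}{K_a}$, and define $K_a'$ by $\ket{K_a'}=J\ket{K_a}$. With an orthonormal basis $\{\ket a\}$ of $S$, set
\begin{equation}
\Psi=\sum_aK_a\otimes\bra a,\qquad\Gamma=\sum_aK_a'\otimes\bra a,\qquad\Psi_W=\sum_jP_{W,j}\Psi e_{W,j}.
\end{equation}
The $a$th block of $\Psi_W$ corresponds to the vector $\Pi_W\ket{K_a}$. Hence (a) is the first equation in~\eqref{Eq:Slack}.

For (b), we have $\Gamma\Psi^\dagger=\tr_R[J\varrho]=d\,(\tr_RJ)\,\sigma=\sigma$. Next, $\cC_0(\Psi^\dagger\Gamma)=I^A\otimes\xi^S$, where the matrix $\xi^S_{aa'}=\bra{K_a}J\ket{K_{a'}}/d$ is positive semidefinite. The block of $\Psi\xi$ with index $a'$ corresponds to
\begin{equation}
\sum_a\ket{K_a}\,\xi^S_{aa'}=\frac1d\,\varrho J\ket{K_{a'}}=\sigma\ket{K'_{a'}},
\end{equation}
which proves $\Psi\xi=\sigma\Gamma$.

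Both claims in (c) follow from $\varrho\leq d\,\sigma\otimes I$. For the second,
\begin{equation}
\|\rho_0\|^2=\frac1d\sum_{a,a'}|\braket{K_a}{K_{a'}}|^2=\frac1d\tr\varrho^2\leq\tr[\varrho\,(\sigma\otimes I)]=\ip{\omega}{\sigma}.
\end{equation}

For (d), let $\omega_{W,j}=\Psi e_{W,j}\Psi^\dagger$. Then $\tr[\varrho\Pi_W]=\sum_j\tr[P_{W,j}\omega_{W,j}]$. This quantity is maximal under unitary conjugation of the measurement, so $\sum_j[P_{W,j},\omega_{W,j}]=0$. Therefore $\sigma_W=\sum_jP_{W,j}\omega_{W,j}$ is Hermitian, which is the usual stationarity condition of state discrimination~\cite{YKL1975}. Orthogonality of the projections gives
\begin{equation}
\tau_W=\sum_je_{W,j}\Psi^\dagger P_{W,j}\Psi e_{W,j}=\cC_W(\Psi^\dagger\Psi_W),\qquad
\Psi_W\Psi_W^\dagger=\sum_jP_{W,j}\sigma_WP_{W,j}.
\end{equation}
Thus $\Psi_W\Psi_W^\dagger$ is an orthogonal projection of $\sigma_W$ for the Hilbert--Schmidt inner product. Its norm equals $\|\tau_W\|$, which gives the last claim.
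\end{proof}

We now assume that Eq.~\eqref{Eq:Goal} fails, and work with the operators of Lemma~\ref{Lem:Ext}. On $C$, we define
\begin{equation}
\gamma=\Gamma\Gamma^\dagger,\qquad
\alpha=\bPsi\Psi^\dagger=\sum_Wq_W\sigma_W=\kappa\omega+\beta\sigma,\qquad
\mu=\bPsi\,\bPsi^\dagger=\kappa^2\omega+2\kappa\beta\sigma+\beta^2\gamma .\label{Eq:Cside}
\end{equation}
On $AS$, we define $\btau=\sum_Wq_W\tau_W$ and $t=\cC_0(\btau)$. By (d), (a), and (b),
\begin{equation}
t=\cC_0(\Psi^\dagger\bPsi)=\kappa\rho_0+\beta\xi .\label{Eq:t}
\end{equation}
In particular, $\tr t=\tr\alpha\geq\beta$, so $t\neq0$. Property (b) also gives
\begin{equation}
\ip{\rho_0}{\xi}=\tr[\Psi\xi\Psi^\dagger]=\|\sigma\|^2,\qquad
\|\xi\|^2=\tr[\Gamma^\dagger\Psi\xi]=\ip{\sigma}{\gamma}.\label{Eq:xi}
\end{equation}
Expanding $\|t\|^2$ and using (c), we find
\begin{equation}
\|t\|^2\leq\ip{\sigma}{\mu}.\label{Eq:tbound}
\end{equation}

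The spectral gap enters only through the next lemma.

\begin{lemma}\label{Lem:Gap}
For every Hermitian $X$ on $AS$, with $X_0=\cC_0(X)$,
\begin{equation}
\ip{\btau}{X}-\ip{t}{X_0}\leq\sqrt\lambda\,
\Bigl(\sum_Wq_W\|\tau_W\|^2-\|t\|^2\Bigr)^{1/2}\bigl(\|X\|^2-\|X_0\|^2\bigr)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $X'=X-X_0$ and $\tau_W'=\tau_W-\cC_0(\tau_W)$. Since $\cC_W$ fixes $\tau_W'$, the left-hand side equals $\sum_Wq_W\ip{\tau_W'}{\cC_W(X')}$. Every block of $X'$ with respect to a basis of $S$ is traceless on $A$. Hence $\sum_Wq_W\|\cC_W(X')\|^2\leq\lambda\|X'\|^2$. By convexity of the squared norm, $\sum_Wq_W\|\tau'_W\|^2\leq\sum_Wq_W\|\tau_W\|^2-\|t\|^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Many}}

Let $\kappa$ solve Eq.~\eqref{Eq:kappa}. We apply Lemma~\ref{Lem:Gap} to $X=\rho$, whose norm is $\|\omega\|$. Put $u=\sum_Wq_W\|\sigma_W\|^2$. Then $\ip{\btau}{\rho}=u$, and $\sum_Wq_W\|\tau_W\|^2\leq u$ by (d). We use $2\sqrt{\kappa xy}\leq x+\kappa y$ for $x,y\geq0$, together with $\sqrt\lambda/(2\sqrt\kappa)=\kappa/(1+\kappa)$, to get
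\begin{equation}
u-\ip{t}{\rho_0}\leq\frac{\kappa}{1+\kappa}\Bigl(u-\|t\|^2+\kappa\|\omega\|^2-\kappa\|\rho_0\|^2\Bigr).
\end{equation}
Multiply by $1+\kappa$ and use $\|t\|^2\geq2\ip{t}{\rho_0}-\|\rho_0\|^2$. This yields
\begin{equation}
u-\kappa^2\|\omega\|^2\leq(1-\kappa)\bigl(\ip{t}{\rho_0}+\kappa\|\rho_0\|^2\bigr)
\leq(1-\kappa)\bigl(2\kappa\ip{\omega}{\sigma}+\beta\|\sigma\|^2\bigr),
\end{equation}
where the last step uses Eqs.~\eqref{Eq:t} and~\eqref{Eq:xi} and property (c). On the other hand, $u\geq\|\alpha\|^2$ by convexity, so
\begin{equation}
u-\kappa^2\|\omega\|^2\geq\beta\bigl(2\kappa\ip{\omega}{\sigma}+\beta\|\sigma\|^2\bigr).
\end{equation}
The common factor is positive. Hence $\beta\leq1-\kappa$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{Thm:Two}}

Now there are two bases with equal weights, and $\kappa=\sqrt\lambda\in[1/\sqrt2,1)$. For Hermitian $X$ on $AS$, define
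\begin{equation}
f(X)=\ip{\btau}{X}-\frac\kappa2\|X\|^2-\frac\kappa4\bigl(\|\tau_E\|^2+\|\tau_F\|^2\bigr).
\end{equation}
Lemma~\ref{Lem:Gap} and the arithmetic--geometric mean inequality show that
\begin{equation}
\cC_0(X)=t\quad\Longrightarrow\quad f(X)\leq(1-\kappa)\|t\|^2 .\label{Eq:Upper}
\end{equation}
We will find an $X$ with $\cC_0(X)=t$ and
\begin{equation}
f(X)\geq\beta\ip{\sigma}{\mu}.\label{Eq:Lower}
\end{equation}
By Eq.~\eqref{Eq:tbound} and $t\neq0$, these two inequalities force $\beta\leq1-\kappa$, which is the desired contradiction.

The choice of $X$ uses the following lemma, proved in Appendix~\ref{App}. Put $g=\ip{\omega}{\gamma}-\|\sigma\|^2$.

\begin{lemma}\label{Lem:Sigma}
There are operators $\Sigma\geq0$ on $AS$ and $0\leq N\leq\gamma$ on $C$ such that
\begin{enumerate}
\item[(i)] $\cC_0(\Sigma)=\xi$, \ $\|\Sigma\|=\|\sigma\|$, \ and $\ip{\Psi^\dagger\Gamma}{\Sigma}\geq\|\sigma\|^2$;
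\item[(ii)] $\ip{\sigma}{\gamma}-\ip{\Gamma^\dagger\Gamma}{\Sigma}\leq\ip{\sigma}{N}$ \ and \ $\ip{\omega}{N}\leq g$. In particular, $g\geq0$.
\end{enumerate}
\end{lemma}

We take
\begin{equation}
X=\frac{X_1+X_2}{2},\qquad X_1=\re(\Psi^\dagger\bPsi),\qquad X_2=\kappa\rho+\beta\Sigma .
\end{equation}
Equation~\eqref{Eq:t} and (i) give $\cC_0(X)=t$. Write $\Psi_E=\bPsi+b$ and $\Psi_F=\bPsi-b$, so that $\btau=\bPsi^\dagger\bPsi+b^\dagger b$. Then
\begin{equation}
f(X)-\beta\ip{\sigma}{\mu}=h(X)+r,\label{Eq:Split}
\end{equation}
where
\begin{align}
h(X)&=\ip{\bPsi^\dagger\bPsi}{X}-\frac\kappa2\|X\|^2-\frac\kappa2\|\alpha\|^2-\beta\ip{\sigma}{\mu},\\
r&=\ip{b^\dagger b}{X}-\frac\kappa2\Bigl(\frac{\|\tau_E\|^2+\|\tau_F\|^2}{2}-\|\alpha\|^2\Bigr).
\end{align}
We bound the two terms and then combine the bounds.

\emph{Step 1: the term $r$.} Define the Hermitian operators
\begin{equation}
x=b\Psi^\dagger=\frac{\sigma_E-\sigma_F}{2},\qquad y=\re(b\bPsi^\dagger),\qquad z=\alpha-\mu-bb^\dagger .
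\end{equation}
With the upper sign for $W=E$ and the lower sign for $W=F$, we have $\sigma_W=\alpha\pm x$ and $\sigma_W-\Psi_W\Psi_W^\dagger=z\pm(x-2y)$. By (d) and the parallelogram law,
\begin{equation}
\frac{\|\tau_E\|^2+\|\tau_F\|^2}{2}-\|\alpha\|^2=\|x\|^2-\|z\|^2-\|x-2y\|^2 .
\end{equation}
Since $x$ is Hermitian, $\ip{b^\dagger b}{X_1}=\re\tr[x\,\bPsi b^\dagger]=\ip xy$. Since $\Sigma\geq0$, we have $\ip{b^\dagger b}{X_2}\geq\kappa\|x\|^2$. Therefore
\begin{equation}
r\geq\frac12\ip xy+\frac\kappa2\|x-2y\|^2+\frac\kappa2\|z\|^2\geq\frac\kappa2\|z\|^2 .\label{Eq:r}
\end{equation}
The last step uses $8\ip xy\geq-\|x-2y\|^2$ and $\kappa\geq1/8$.

\emph{Step 2: the term $h(X)$.} Cyclicity of the trace gives
\begin{equation}
\ip{\bPsi^\dagger\bPsi}{X_1}=\ip{\alpha}{\mu}=\kappa\ip{\omega}{\mu}+\beta\ip{\sigma}{\mu},\qquad
\|X_1\|^2=\tfrac12\bigl(\ip{\omega}{\mu}+\|\alpha\|^2\bigr).
\end{equation}
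By Eq.~\eqref{Eq:Cside}, $\ip{\omega}{\mu}-\|\alpha\|^2=\beta^2g$. Hence
\begin{equation}
h(X_1)=\frac{3\kappa}{4}\beta^2g .
\end{equation}
For $X_2$, we use (a) and $\|\Sigma\|=\|\sigma\|$ to obtain
\begin{align}
\ip{\bPsi^\dagger\bPsi}{X_2}&=\kappa\|\alpha\|^2+\beta\bigl(\kappa^2\ip{\rho}{\Sigma}+2\kappa\beta\ip{\Psi^\dagger\Gamma}{\Sigma}+\beta^2\ip{\Gamma^\dagger\Gamma}{\Sigma}\bigr),\\
\|X_2\|^2&=\|\alpha\|^2+2\kappa\beta\bigl(\ip{\rho}{\Sigma}-\ip{\omega}{\sigma}\bigr).
\end{align}
After expanding $\ip{\sigma}{\mu}$, the terms containing $\|\alpha\|^2$, $\ip{\rho}{\Sigma}$, and $\ip{\omega}{\sigma}$ cancel. What remains is
\begin{equation}
h(X_2)=2\kappa\beta^2\bigl(\ip{\Psi^\dagger\Gamma}{\Sigma}-\|\sigma\|^2\bigr)-\beta^3\bigl(\ip{\sigma}{\gamma}-\ip{\Gamma^\dagger\Gamma}{\Sigma}\bigr)\geq-\beta^3\ip{\sigma}{N},
\end{equation}
by Lemma~\ref{Lem:Sigma}. Since $h$ is concave,
\begin{equation}
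h(X)\geq\frac{3\kappa}{8}\beta^2g-\frac{\beta^3}{2}\ip{\sigma}{N}.\label{Eq:h}
\end{equation}

\emph{Step 3: absorbing the negative term.} By Eq.~\eqref{Eq:Cside}, the definition of $z$ reads
\begin{equation}
(2\kappa-1)\beta\sigma=\kappa(1-\kappa)\omega-z-\beta^2\gamma-bb^\dagger .
\end{equation}
Take the inner product with $N$. We have $\ip{\omega}{N}\leq g$, $\ip{\gamma}{N}\geq\|N\|^2$, and $\ip{bb^\dagger}{N}\geq0$. Thus
\begin{equation}
(2\kappa-1)\beta\ip{\sigma}{N}\leq\kappa(1-\kappa)g+\|z\|\|N\|-\beta^2\|N\|^2\leq\kappa(1-\kappa)g+\frac{\|z\|^2}{4\beta^2}.
\end{equation}
As $2\kappa-1>0$, we can insert this into Eq.~\eqref{Eq:h}. Adding Eq.~\eqref{Eq:r} gives
\begin{equation}
h(X)+r\geq\frac{\kappa(10\kappa-7)\beta^2g+(8\kappa^2-4\kappa-1)\|z\|^2}{8(2\kappa-1)} .
\end{equation}
Both coefficients in the numerator are nonnegative for $\kappa\geq7/10$, and $\kappa\geq1/\sqrt2>7/10$. By Eq.~\eqref{Eq:Split}, this proves Eq.~\eqref{Eq:Lower} and hence the theorem. \qed

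\subsection{Proof of Proposition~\ref{Prop:Sharp}}

Let $\kappa=\sqrt{(1+s)/2}$, and write $A=A_1A_2$ with $A_1$ a qubit. On $A_1$, take two bases whose Bloch vectors have inner product $s$. The Bloch vector that bisects them has inner product $\kappa$ with each; call its basis $W_0$. On $A_2$, take any pair of MUBs (the trivial basis if $d=2$), and let $E$ and $F$ be the product bases. Their overlap matrix has singular values $1$, $s$, and otherwise $0$. For $s=0$ and $d$ a power of two, these can be the Pauli bases.

With probability $1-p$, the channel transmits $A$ unchanged. With probability $p$, it measures $A_1$ in $W_0$ and transmits the outcome together with $A_2$. A classical flag tells the receiver which case occurred. In the first case, the receiver measures in the relevant basis. In the second, it measures $A_2$ in the relevant basis and uses the transmitted outcome as its guess for $A_1$. This gives $\Delta_E=\Delta_F=p(1-\kappa)/2$, so the right-hand side of Eq.~\eqref{Eq:Two} is $p/2$.

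In the second case, the channel followed by any decoder has Kraus operators $L_i$ of rank at most $d/2$. Hence $|\tr L_i|^2\leq(d/2)\tr[L_i^\dagger L_i]$, and the entanglement fidelity $d^{-2}\sum_i|\tr L_i|^2$ is at most $1/2$. So every decoder has $\delta\geq p/2$, and Theorem~\ref{Thm:Two} gives equality. \qed

\section{Proof of Theorem~\ref{Thm:Circuit}}\label{S:Circuit}

We absorb $\iota$ into $\cT$, so that $\Pi_E$ and $\Pi_F$ are projections, and we use equal weights. Let $K_a$ be Kraus operators of $\cT$, and let $U_0=\sum_{\mathbf j}e_{\mathbf j}\otimes\ket{\mathbf j}^Q$ be the isometry that records the ideal measurements on $A$. We compare the unit vectors
\begin{equation}
\ket{\phi_1}=\sum_aUK_a\ket\Phi\otimes\ket a,\qquad
\ket{\phi_0}=\sum_a(K_a\otimes I^Q)U_0\ket\Phi\otimes\ket a .
\end{equation}
Their overlap is
\begin{equation}
\braket{\phi_0}{\phi_1}=\frac1d\sum_{a,\mathbf j}\tr\bigl[K_a^\dagger P_{\mathbf j}K_ae_{\mathbf j}^\dagger\bigr]=\tr\bigl[(\Pi_F\Pi_E)^m\Phi_\cT\bigr].
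\end{equation}
The operator $H=2G-I$ satisfies $\Pi_EH=\Pi_E\Pi_F$ and $\Pi_FH=\Pi_F\Pi_E$. By induction, $(\Pi_F\Pi_E)^m=\Pi_FH^{2m-1}$ and $(\Pi_E\Pi_F)^m=\Pi_EH^{2m-1}$. Thus
\begin{equation}
\re\bigl[(\Pi_F\Pi_E)^m\bigr]=G(2G-I)^{2m-1}\geq I-(4m-1)(I-G).
\end{equation}
Here we applied the inequality $1-\prod_iv_i\leq\sum_i(1-v_i)$, valid for $v_i\in[-1,1]$, to each eigenvalue. It follows that $\re\braket{\phi_0}{\phi_1}\geq1-(4m-1)\bD$. The trace distance between $\phi_0$ and $\phi_1$ is therefore at most $\sqrt{2(4m-1)\bD}$, which is the first term of the theorem.

Steps 2 and 3 of the decoder use only $Q$, so we may replace $\phi_1$ by $\phi_0$ at this cost. The marginal of $\phi_0$ on $QR$ is $\tr_A[U_0\Phi U_0^\dagger]$, independently of $\cT$. Steps 2 and 3 map it to
\begin{equation}
\frac1d\sum_l\ketbra{\psi_l}{\psi_l},\qquad\ket{\psi_l}=\sum_j\sqrt{p_l(j)}\,\ket{j_E}^A\ket{j_E^*}^R .
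\end{equation}
Each $p_l$ is a probability distribution, and H\"older's inequality gives $\bigl(\sum_j\sqrt{p_l(j)}\bigr)^2\sum_jp_l(j)^2\geq1$. Using $1-1/v\leq v-1$ for $v>0$, we obtain
\begin{equation}
1-|\braket{\Phi}{\psi_l}|^2=1-\frac1d\Bigl(\sum_j\sqrt{p_l(j)}\Bigr)^2\leq d\sum_jp_l(j)^2-1 .
\end{equation}
The average over $l$ of the right-hand side is $\|T(T^{\rm t}T)^{m-1}\|^2-1\leq(d-1)s^{4m-2}$. The Fuchs--van de Graaf inequality and the triangle inequality complete the proof. \qed

\section{Conclusions and outlooks}\label{S:Con}

We have found the best dimension-independent constant that converts the sum of two classical decoding errors into an entanglement infidelity, as a function of the overlap parameter $s$. It is achieved by a decoder that depends on the bases and the measurements but not on the noise, and a single qubit already gives the worst case.

Three questions remain open. First, we expect the constant $1/(1-\sqrt\lambda)$ to be valid for every weighted family of bases. We have proved this only for two equally weighted bases, and Theorem~\ref{Thm:Many} gives a larger constant in general. Second, Proposition~\ref{Prop:Sharp} shows optimality for equal classical errors. The full region of achievable triples $(\Delta_E,\Delta_F,\delta)$ is not known, and neither is the optimal constant for the trace distance. Third, the circuit of Theorem~\ref{Thm:Circuit} loses a logarithmic factor. It would be useful to know how many uses of the measurements are needed to remove it.

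\appendix

\section{Proof of Lemma~\ref{Lem:Sigma}}\label{App}

Let $P_\sigma$ be the projection onto the support of $\sigma$, and define
\begin{equation}
Y=\Psi^\dagger\sigma^{-1}\Psi,\qquad V=\sigma^{-1}\Psi\xi^{1/2},\qquad
\Sigma=\xi^{1/2}Y\xi^{1/2}=V^\dagger\sigma V,\qquad N=\Gamma(I-V^\dagger V)\Gamma^\dagger .
\end{equation}
By Lemma~\ref{Lem:Ext}(b), $\Psi\xi\Psi^\dagger=\sigma^2$, so $VV^\dagger=P_\sigma$. Thus $V$ is a partial isometry. This gives $\|\Sigma\|=\|\sigma\|$ and $0\leq N\leq\gamma$. Properties (b) and (c) also give
\begin{equation}
P_\sigma\Gamma=V\xi^{1/2},\qquad\Psi^\dagger\Gamma=\Psi^\dagger P_\sigma\Gamma=Y\xi .
\end{equation}

\emph{Proof of (i).} Since $\xi$ acts trivially on $A$, we have $\cC_0(Y)\xi=\cC_0(Y\xi)=\xi$. Hence $\cC_0(Y)\xi^{1/2}=\xi^{1/2}$, and $\cC_0(\Sigma)=\xi^{1/2}\cC_0(Y)\xi^{1/2}=\xi$. In an eigenbasis of $\xi$ with eigenvalues $\xi_i$,
\begin{equation}
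\ip{Y\xi}{\Sigma}=\sum_{i,k}|Y_{ik}|^2\,\frac{\xi_i^{3/2}\xi_k^{1/2}+\xi_i^{1/2}\xi_k^{3/2}}{2}\geq\sum_{i,k}|Y_{ik}|^2\xi_i\xi_k=\|\Sigma\|^2=\|\sigma\|^2 .
\end{equation}

\emph{Proof of (ii).} Put $\Lambda=\Gamma V^\dagger$, so that $N=\gamma-\Lambda\Lambda^\dagger$. The operator $\Lambda_0=P_\sigma\Lambda=V\xi^{1/2}V^\dagger$ is Hermitian. Therefore
\begin{equation}
\ip{\Gamma^\dagger\Gamma}{\Sigma}=\tr[\Lambda\sigma\Lambda^\dagger]\geq\tr[\Lambda_0\sigma\Lambda_0]=\tr[\sigma\Lambda_0^2]=\ip{\sigma}{\Lambda\Lambda^\dagger},
\end{equation}
which is the first claim. Next, (i) and the Cauchy--Schwarz inequality give
\begin{equation}
\|\sigma\|^2\leq\ip{\Psi^\dagger\Gamma}{V^\dagger\sigma V}=\ip{\Psi^\dagger\Lambda}{V^\dagger\sigma}\leq\|\Psi^\dagger\Lambda\|\,\|\sigma\| .
\end{equation}
So $\ip{\omega}{\Lambda\Lambda^\dagger}=\|\Psi^\dagger\Lambda\|^2\geq\|\sigma\|^2$, and $0\leq\ip{\omega}{N}\leq\ip{\omega}{\gamma}-\|\sigma\|^2=g$. \qed

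\begin{thebibliography}{99}

\bibitem{K2007} M. Koashi, Complementarity, distillable secret key, and distillable entanglement, arXiv:0704.3661 (2007).

\bibitem{R2010} J. M. Renes, Approximate quantum error correction via complementary observables, arXiv:1003.1150 (2010).

\bibitem{R2016} J. M. Renes, Uncertainty relations and approximate quantum error correction, Phys. Rev. A \textbf{94}, 032314 (2016).

\bibitem{NMK} Y. Nakata, T. Matsuura, and M. Koashi, Decoding general error correcting codes and the role of complementarity, arXiv:2210.06661.

\bibitem{U2026} T. Utsumi, Y. Tachibana, Y. Nakata, T. Matsuura, R. Takagi, F. Buscemi, and M. Koashi, When classical correlations certify entanglement recovery, arXiv:2609.38168 (2026).

\bibitem{BK2002} H. Barnum and E. Knill, Reversing quantum dynamics with near-optimal quantum and classical fidelity, J. Math. Phys. \textbf{43}, 2097 (2002).

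\bibitem{HLWZ2021} Y.-G. Han, Z. Li, Y. Wang, and H. Zhu, Optimal verification of the Bell state and Greenberger--Horne--Zeilinger states in untrusted quantum networks, arXiv:2111.02800 (2021).

\bibitem{K2016} J. Kaniewski, Analytic and nearly optimal self-testing bounds for the Clauser--Horne--Shimony--Holt and Mermin inequalities, Phys. Rev. Lett. \textbf{117}, 070402 (2016).

\bibitem{Watrous} J. Watrous, \emph{The Theory of Quantum Information} (Cambridge University Press, 2018).

\bibitem{BCW2014} M. Berta, P. J. Coles, and S. Wehner, Entanglement-assisted guessing of complementary measurement outcomes, Phys. Rev. A \textbf{90}, 062127 (2014).

\bibitem{FSW2007} A. S. Fletcher, P. W. Shor, and M. Z. Win, Optimum quantum error recovery using semidefinite programming, Phys. Rev. A \textbf{75}, 012338 (2007).

\bibitem{KRS2009} R. K\"onig, R. Renner, and C. Schaffner, The operational meaning of min- and max-entropy, IEEE Trans. Inf. Theory \textbf{55}, 4337 (2009).

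\bibitem{YKL1975} H. P. Yuen, R. S. Kennedy, and M. Lax, Optimum testing of multiple hypotheses in quantum detection theory, IEEE Trans. Inf. Theory \textbf{21}, 125 (1975).

\end{thebibliography}

\end{document}
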